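# Sharp concentration inequalities for stochastic deep neural networks with an optimally stopped number of layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the output of a stochastic deep neural network (SDNN) can stray from its mean when its layers form a weak martingale and their number is chosen by a stopping rule. With at most $n$ layers and increments bounded by $1$, the largest expected deviation is $(2+o(1))\sqrt{n\log\log n}$. The law of the iterated logarithm holds with sharp constant $\sqrt6$ in place of $\sqrt2$. We also show that no martingale hypothesis on boundedly many layers at a time restores Doob's maximal inequality. If all $r$-dimensional marginals are those of a true martingale, with $r\ge3$ fixed, the best constant is $(\log n)^{1+o(1)}$, and a bounded process of this kind can diverge almost surely. We realize our examples as stochastic ReLU networks.

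## 1. Introduction

In an SDNN the weights and biases are random, and may be correlated across layers. The outputs of the layers then form a stochastic process that need not be Markov.

Caprio and Mukherjee [3] study this process in two ways. They show that the output of a *fixed* layer concentrates around its mean when the centered outputs are a weak martingale with bounded increments. They also propose to choose the number of layers by *optimal stopping*. The output of the resulting network sits at a random layer, selected after looking at the earlier ones, and the fixed-layer bound does not cover it. Does it still concentrate?

For a true martingale, Doob's maximal inequality gives a positive answer at no cost. Its proof conditions on the entire past, whereas a weak martingale allows conditioning on only one earlier layer. We find the exact order of the resulting loss, and ask how many layers must be controlled jointly to remove it.

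### 1.1. Previous work

Weak martingales go back to Nelson [13]. Hayes [7] proved a dimension-free Azuma inequality at a fixed time for the larger class of very-weak martingales, and this is the tool used in [3]. See [8, 15] for true martingales and [9] for a survey of maximal inequalities.

A union bound in Hayes's inequality gives $O(\sqrt{n\log n})$ for the expected maximum. Weak martingales have orthogonal increments, but the Rademacher–Menshov inequality [10, 16] gives only $O(\sqrt n\log n)$. We know of no earlier bound that improves on the union bound for this class.

Limited independence is better understood. Four-wise independent signs have partial sums with expected maximum $O(\sqrt n)$, and Narayanan [12] showed that three-wise independent signs can reach order $\sqrt n\log n$. Föllmer, Wu and Yor [4] constructed processes other than Brownian motion that share its $r$-dimensional marginals. Computing an optimal stopping rule is a separate question, for which see [5].

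Our proofs borrow several ideas. The upper bounds adapt the dyadic argument of Rademacher and Menshov and the three-point chaining in [1]. Our logarithmic spike has the shape of the partial sums in Menshov's example [10]. The duality between matching marginals and low-degree functions is used in [2], and the polynomial method comes from [11, 14].

### 1.2. Contributions

Our first result settles the question under the hypothesis of [3].

**Proposition 1.** *If the centered layers are a weak martingale with bounded increments, choosing the depth adaptively multiplies the fixed-layer tail bound by $O(\log^2n)$. The exponent $2$ cannot be lowered.*

This statement is informal. The upper bound is Corollary 5. The main work is the matching construction in Theorem 8, which gives the constants $2$ and $\sqrt6$.

**Proposition 2.** *For every $r$, Doob's maximal inequality and the martingale convergence theorem fail for some process that agrees with a bounded martingale on every $r$ layers. For fixed $r\geq3$, the loss in Doob's inequality is $(\log n)^{1+o(1)}$.*

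The formal versions are Theorems 4 and 6 and Corollary 7.

Section 2 treats concentration, section 3 treats optimal stopping, and section 4 applies both to ReLU networks. Section 5 lists what remains open. Background and proofs are in the appendices.

### 1.3. Notation

The network has at most $n\ge2$ layers, with outputs $\nu^{(l)}\in\mathbb R^d$. We state our results for an integrable process $Z=(Z_l)_{l=0}^n$ in $\mathbb R^d$. The main example is $Z_l=\nu^{(l)}-\mathbb E\nu^{(l)}$. Norms are Euclidean, and no constant depends on $d$. The positive constants $c,C$ may change from line to line.

**Definition 3.** The process $Z$ is

- a *very-weak martingale* if $\mathbb E[Z_{l+1}\mid Z_l]=Z_l$ for all $l$;
- a *weak martingale* if $\mathbb E[Z_k\mid Z_l]=Z_l$ for all $l<k$;
- a *martingale of order $r$* if there is a martingale with the same $r$-dimensional marginals as $Z$.

We call $Z$ *smooth* if $Z_0=0$ and $\|Z_{l+1}-Z_l\|\le1$ for all $l$.

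The unqualified word "martingale" has its usual meaning. A martingale of order $r\ge2$ is weak, and a weak martingale is very-weak. Other bounds on the increments are handled by scaling.

## 2. Concentration inequalities

### 2.1. Inequalities that hold at a random layer

**Theorem 4.** *Let $g:\mathbb R^d\to[0,\infty)$ be convex and let $t>0$. Then*
$$P\Big(\max_{l\le n}g(Z_l)\ge t\Big)\le D\,\frac{\mathbb E g(Z_n)}{t},\tag{1}$$
*where*

1. *$D=6\sqrt n$ if $Z$ is a very-weak martingale;*
2. *$D=2\log_2^2(8n)$ if $Z$ is a weak martingale;*
3. *$D=16\log_2n+20$ if $Z$ is a martingale of order $3$.*

For a martingale, (1) holds with $D=1$. Thus $D$ is the price of the weaker hypothesis.

**Corollary 5.** *If $Z$ is also smooth, then for every random layer $\tau\le n$,*
$$P(\|Z_\tau\|\ge t)\le2D\exp\Big(-\frac{t^2}{2n}\Big).$$
*A smooth martingale of order $2$ satisfies $\mathbb E\max_l\|Z_l\|\le C\sqrt n$.*

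### 2.2. No finite order restores Doob's inequality

By analogy with four-wise independence, one might expect $D$ to be bounded once the order is high enough. It never is.

**Theorem 6.** *Fix $r\ge2$ and $\delta\in(0,1/2]$. For all large $n$ there is a $[0,1]$-valued martingale of order $r$, with $Z_0$ constant and $Z_n\in\{0,1\}$, such that*
$$Z_0\le C_{r,\delta}\frac{(\log\log n)^2}{\log n},\qquad P\Big(\max_{l\le n}Z_l\ge1-\delta\Big)\ge1-\delta.$$

The martingale with the same marginals reaches $1-\delta$ with probability tending to zero. Theorem 6 also shows that, beyond order $3$, the exponent of $\log n$ in Theorem 4 does not improve.

**Corollary 7.** *For every $r$ there is a uniformly bounded martingale of order $r$, $(Z_l)_{l\ge0}$, that diverges almost surely.*

## 3. Optimal number of layers

For a class of processes, let
$$V(n)=\sup_Z\ \sup_{\tau\le n}\mathbb E\|Z_\tau\|.$$
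Here $Z$ ranges over the smooth members of the class, and $\tau$ over stopping times of the natural filtration of $Z$. This is the largest expected deviation that optimal stopping can produce. The main result of this section shows that Corollary 5 is sharp for weak martingales.

**Theorem 8.**

*(i) There are weak martingales $(Z_l)_{l=0}^n$, with $Z_0=0$ and increments $\pm1$, such that with probability $1-o(1)$,*
$$\max_{l\le n}Z_l\ge(2-o(1))\sqrt{n\log\log n}.$$

*(ii) Every smooth weak martingale $(Z_l)_{l\ge0}$ satisfies*
$$\limsup_{l\to\infty}\frac{\|Z_l\|}{\sqrt{l\log\log l}}\le\sqrt6\quad\text{a.s.}$$
*Equality holds almost surely for one with increments $\pm1$.*

Each $Z_l$ in these examples has exactly the law of a simple random walk at time $l$. The large values are therefore invisible at any fixed layer.

At a fixed layer, weak and very-weak martingales obey the same inequality. Optimal stopping separates them.

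**Proposition 9.** *There are very-weak martingales, with $Z_0=0$ and increments $\pm1$, such that $\max_{l\le n}Z_l\ge(1-o(1))\sqrt{n\log n}$ with probability $1-o(1)$.*

**Corollary 10.** *The best constant in (1) and the value $V(n)$ are as follows.*

| Class | Best $D$ | $V(n)$ |
|---|---|---|
| Very-weak | $n^{1/2+o(1)}$ | $(1+o(1))\sqrt{n\log n}$ |
| Weak | $(\log n)^{2+o(1)}$ | $(2+o(1))\sqrt{n\log\log n}$ |
| Fixed order $r\ge3$ | $(\log n)^{1+o(1)}$ | $\Theta(\sqrt n)$ |
| Martingale | $1$ | $\Theta(\sqrt n)$ |

## 4. Application: stochastic feedforward neural networks with ReLU activations

The networks in [3, Section 4] include those of the form
$$\nu^{(l)}=\max\{A^{(l)}\nu^{(l-1)}+b^{(l)},0\},$$
with random parameters that may be correlated across layers. Our examples already occur at width one.

**Proposition 11.** *Fix $r\geq1$ and $\delta\in(0,1/2]$. For large $n$, each of the following holds for some such network of width one, with unit weights and biases in $[-1,1]$.*

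*(i) The biases are pairwise independent fair signs, and each is independent of the output of any single earlier layer. The mean output is the same at every layer. Yet a stopping rule raises it by $(2-o(1))\sqrt{n\log\log n}$.*

*(ii) The outputs lie in $[0,1]$, the last one is a label $Y\in\{0,1\}$, and*
$$P\big(Y=1\mid\nu^{(l_1)},\dots,\nu^{(l_r)}\big)=\nu^{(l_r)}\qquad\text{for all }l_1<\dots<l_r.$$
*Yet the rule that declares $Y=1$ as soon as an output reaches $1-\delta$ makes a false declaration with probability at least $1-\delta-o(1)$.*

Part (ii) says that exact joint calibration of every $r$ layers does not justify exiting at the first confident layer.

**Remark 12.** In [3, Appendix A], the convex order of the marginals is proposed as a test of the weak martingale hypothesis. It is necessary but not sufficient. The process in Proposition 9 has the marginals of a simple random walk, but for large $n$ it violates the bound for weak martingales in Corollary 5.

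## 5. Conclusion

Concentration survives optimal stopping under the weak martingale hypothesis, at a cost of order $\sqrt{\log\log n}$ in the deviation. Without bounded increments, a logarithmic loss in Doob's inequality remains at every finite order.

Our lower bounds are asymptotic worst-case constructions, and we do not claim that trained networks attain them. Two gaps remain. Theorems 4(3) and 6 differ by a factor $(\log\log n)^2$. For martingales of order $2$, we only place the exponent of $\log n$ in (1) between $1$ and $2$.

## Appendix A. Standard facts

The first three facts can be found in [6].

**(F1)** (Doob.) A nonnegative submartingale $(Y_l)_{l\le n}$ makes on average at most $\mathbb EY_n/u$ upcrossings of $[y,y+u]$, for $y\geq0$.

**(F2)** (Burkholder, with Minkowski's inequality.) Martingale differences satisfy $\|\sum_kd_k\|_{L^p}^2\le C_p\sum_k\|d_k\|_{L^p}^2$ for $p\ge2$.

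**(F3)** (Lévy.) If $E_j\in\mathcal F_j$ and $\sum_jP(E_j\mid\mathcal F_{j-1})=\infty$ a.s., then infinitely many $E_j$ occur a.s.

**(F4)** Let $Z$ be a very-weak martingale started at $0$ with increments $\pm1$. Each increment is a fair sign given the current position, so $Z_t$ has the simple random walk law $p_t$. By Stirling's formula, $p_t\le Ct^{-1/2}$ everywhere, and $p_t(x)\ge ct^{-1/2}e^{-x^2/(2t)}$ when $|x|\le t^{0.6}$ and $x\equiv t\pmod 2$.

**(F5)** Let $F$ be a polynomial of degree at most $r$ with $|F|\le1$ on $\{0,\dots,M\}$. Its forward differences satisfy $|\Delta^iF(0)|\le C_rM^{-i}$ for $1\le i\le\min(r,M)$. For $M\ge r$, this follows by Lagrange interpolation at $0,\lfloor M/r\rfloor,\dots,r\lfloor M/r\rfloor$. For $M<r$ it is immediate.

## Appendix B. Proofs

### B.1. Upper bounds

**Proof of Theorem 4.** Assume that $t=1$ and $\mathbb Eg(Z_n)<\infty$. Put $Y_l=g(Z_l)$ and $T_l=\min(Y_l,1)$.

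Let $\psi(y)=2\int_0^y\min(z,1)\,dz$, so that $\min(y,1)^2\le\psi(y)\le2y$. Integrating $\psi'(z)-\psi'(Y_l)$ from $Y_l$ to $Y_k$ gives
$$\psi(Y_k)-\psi(Y_l)\ge\psi'(Y_l)(Y_k-Y_l)+(T_k-T_l)^2.$$
If $\mathbb E[Z_k\mid Z_l]=Z_l$, the first term on the right has nonnegative mean by Jensen's inequality. Hence
$$\mathbb E(T_k-T_l)^2\le\mathbb E\psi(Y_k)-\mathbb E\psi(Y_l).\tag{2}$$
Write $\Psi=\mathbb E\psi(Y_n)\le2\mathbb EY_n$. Then $\mathbb ET_l^2\le\Psi$ for all $l$, and the probability in (1) is at most $\mathbb E\max_lT_l^2$.

*Case 1.* We have $\max_lT_l^2\le T_0^2+\sum_l|T_{l+1}-T_l|(T_{l+1}+T_l)$. By Cauchy–Schwarz and (2), the mean of this is at most $(1+2\sqrt n)\Psi\le6\sqrt n\,\mathbb EY_n$.

*Case 2.* Extend the process constantly to time $2^m$, where $m=\lceil\log_2n\rceil$. Each $T_l$ is $T_0$ plus at most one dyadic increment of each of the $m+1$ lengths. By (2), the squared increments of a given length have total mean at most $\Psi$. Cauchy–Schwarz gives $\mathbb E\max_lT_l^2\le(m+2)^2\Psi$, and $m+2\le\log_2(8n)$.

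*Case 3.* Extend the process in the same way. For a dyadic interval $I=[i,k]$ with integer midpoint $j$, put $e_I=(T_j-\max(T_i,T_k))_+$. Let
$$u=\frac1{4m},\qquad W=\sum_I(e_I-u)_+.$$
Suppose that $T_0,T_{2^m}\le1/2$ and that some $T_l=1$. Follow the chain of at most $m$ dyadic intervals leading to the midpoint $l$. When an interval $I$ is halved, the larger endpoint value increases by at most $e_I$. Thus the $e_I$ on the chain sum to at least $1/2$, and $W\ge1/4$.

Each term of $W$ involves three times, so we may compute $\mathbb EW$ for the martingale with the same marginals. Now
$$W=\int_0^{1-u}\#\{I:\ T_i,T_k\le y,\ T_j\ge y+u\}\,dy.$$
Any two counted midpoints are separated by an endpoint of the shorter interval, and the first is preceded by its own left endpoint. So the count is at most the number of upcrossings of $[y,y+u]$. By (F1), $\mathbb EW\le4m\mathbb EY_n$. Markov's inequality for $W$, $T_0$ and $T_{2^m}$ now gives (1) with $D=16m+4$. ∎

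**Proof of Corollary 5.** We use the hyperbolic cosine, as in [15]. Given $Z_l=z$, the quantity $\|Z_{l+1}\|^2$ is at most
$$\|z\|^2+2\langle z,Z_{l+1}-z\rangle+1.$$
This lies in $[(\|z\|-1)^2,(\|z\|+1)^2]$, and its conditional mean is the midpoint. The function $x\mapsto\cosh(\lambda\sqrt x)$ is convex and increasing, so
$$\mathbb E\big[\cosh(\lambda\|Z_{l+1}\|)\mid Z_l\big]\le\cosh(\lambda\|Z_l\|)\cosh\lambda.$$
Thus $\mathbb E\cosh(\lambda\|Z_n\|)\le e^{n\lambda^2/2}$. Apply (1) to $g=\cosh(\lambda\|\cdot\|)$ with $\lambda=t/n$.

For order $2$, the matching martingale is also smooth. The same argument gives $\mathbb E\cosh(\lambda\|Z_k-Z_l\|)\le e^{(k-l)\lambda^2/2}$. The largest of the $2^j$ dyadic increments of generation $j$ therefore has mean norm at most $C\sqrt{(j+1)n2^{-j}}$. Summing over $j$ finishes the proof. ∎

### B.2. Martingales of finite order

**Proof of Theorem 6.** The idea is to compare a random walk excursion with a single spike. On average, an excursion has almost exactly one sub-excursion at the next level. We show that a function of low degree barely notices if it has exactly one.

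Constants may depend on $r$ and $\delta$. Let $B$ be a large integer, $B^+=(1+\delta)B$, and $a_0=\lceil C_0\log B\rceil$. The constant $C_0$ is chosen last. Put
$$n_B=2,\qquad n_a=1+3B^5n_{a+1}\quad(a<B),\qquad n'=n_{a_0+1}.$$
Paths are indexed by $0,\dots,n'$, start at $a_0$, and take values in $\{0,\dots,B\}\cup\{B^+\}$.

*Step 1: duality.* Let $v$ be the largest probability of visiting $B$ among path laws that share their $r$-dimensional marginals with a martingale. Martingale laws form a polytope, so this is a finite linear program. By duality,
$$v=\min_G\Big[\max_{\text{paths}}\big(\mathbf 1_{\{\text{visits }B\}}-G\big)+\max_{\text{martingales}}\mathbb EG\Big],$$
where $G$ ranges over sums of functions of at most $r$ coordinates. Adding a constant to a minimizer gives such a $G$ with
$$G\ge\mathbf 1_{\{\text{visits }B\}}\ge0,\qquad\mathbb EG\le v\le1\ \text{ for every martingale}.\tag{3}$$
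We show that $v\ge1-\delta$.

*Step 2: excursions.* A *window of level $a$* is a block of $n_a$ consecutive times. For $a<B$, it consists of its first time followed by $3B^5$ windows of level $a+1$, called its *slots*.

We define a procedure for a path that equals $a$ at the first time of such a window. After any failure, the path stays constant forever.

For $a=B$, the path moves to $B-1$ (success) or $B^+$ (failure), preserving its mean.

For $a<B$, draw $U$ uniformly from $\{B^5+1,\dots,2B^5\}$ and wait for $U$ slots. At the first time of each of the next $B^2+1$ slots, independently do one of the following.

- With probability $1/B$, step up and run the level-$(a+1)$ procedure in this slot.
- With probability $1/B$, step down and stay at $a-1$ for the rest of the window. This is success.
- Otherwise, wait through the slot.

The procedure fails if a sub-procedure fails or if no down-step occurs. Every move is a martingale move. Let $s_a$ be the success probability, and let $\mathcal E_a$ be the law of the path on the window given success.

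Write $s=s_{a+1}$ and $\kappa=1-(2-s)/B$. Under $\mathcal E_a$, the delay $U$ is still uniform. The down-step occurs in slot $U+H+1$, where $H$ is independent of $U$ and $P(H=h)\propto\kappa^h$ on $\{0,\dots,B^2\}$. Given $U$ and $H$, each of the $H$ preceding slots independently holds an $\mathcal E_{a+1}$-excursion with probability $q=s/(\kappa B)\le2/B$.

Summing the geometric series gives $s_a=(1-\kappa^{B^2+1})/(2-s)$. Hence $1-s_a\le1-s_{a+1}+e^{-B}$. Since $1-s_B\le1/(\delta B)$, we get $1-s_a\le C/B$ for all $a$.

Without the truncation of $H$, the mean number of sub-excursions would be $s/(2-s)$. The truncation lowers it by an exponentially small amount. Thus $\bar N:=q\mathbb EH$ and the higher moments satisfy
$$0\le1-\bar N\le C/B,\qquad\mathbb E(qH)^i\le C\quad(i\le r).\tag{4}$$

*Step 3: polynomials.* For $a_0<a\le B$, a *frame of level $a$* is a path with a distinguished window of level $a$. The path rises from $a_0$ to $a-1$ and then falls back to $a_0$, using unit steps and pauses. It equals $a-1$ on the window and at the preceding time.

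Let $m_a$ be the minimum over frames of $\mathbb EG$, when the window is overwritten by an $\mathcal E_a$-excursion. By (3), $m_B\ge1$.

Fix $a<B$ and a frame of level $a$. For a slot $j>B^5$ and $0\le N\le h\le B^2$, form a random path as follows. Fill the window with $a$ until slot $j$ begins, and with $a-1$ afterwards. Choose a uniform $N$-subset of the $h$ slots just before slot $j$, and overwrite these slots with independent $\mathcal E_{a+1}$-excursions. Let $F_{j,h}(N)$ be the mean of $G$ on this path. It has three properties.

(a) The value $\gamma(j):=F_{j,h}(0)$ does not depend on $h$. Also $F_{j,h}(1)\ge m_{a+1}$, because it is an average over frames of level $a+1$.

(b) $F_{j,h}$ agrees with a polynomial of degree at most $r$. Indeed, a term of $G$ involves at most $r$ slots, and $i$ given slots are all chosen with probability $\binom Ni/\binom hi$.

(c) $0\le F_{j,h}(N)\le Ca/a_0$ for $N\le\min(a,h)$.

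To prove (c), choose the slots in advance and let a martingale try to follow the path. It makes a prescribed up-step from $b$ with probability $b/(b+1)$, and otherwise jumps to $0$. It makes a prescribed down-step from $b$ with probability $(B^+-b)/(B^+-b+1)$, and otherwise jumps to $B^+$. In each chosen slot it attempts an up-step and then runs the level-$(a+1)$ procedure. All attempts succeed with probability
$$\frac{a_0}a\Big(\frac{a\,s_{a+1}}{a+1}\Big)^N\frac{B^+-a}{B^+-a_0}\ge c\,\frac{a_0}a.$$
Given this event, the path has the required law. Now (3) gives (c).

By (b), (c) and (F5),
$$|\Delta^iF_{j,h}(0)|\le C\frac a{a_0}\min(a,h)^{-i},\qquad1\le i\le\min(r,h).\tag{5}$$
Taking $h=a$ and $i=1$, and using (a), we get
$$\gamma(j)\ge m_{a+1}-C/a_0.\tag{6}$$

*Step 4: the recursion.* Overwrite the window of the fixed frame with an $\mathcal E_a$-excursion. Given $U$ and $H$, the number $N$ of sub-excursions is binomial with parameters $H$ and $q$. Newton's formula gives
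$$\mathbb EG=\mathbb E\sum_{i=0}^{\min(r,H)}\binom Hiq^i\,\Delta^iF_{U+H+1,H}(0).$$
By (4) and (5), the terms with $i\ge2$ contribute in absolute value at most
$$C\frac a{a_0}\sum_{i=2}^r\big(a^{-i}\mathbb E(qH)^i+q^i\big)\le\frac C{aa_0}.$$
Using (a) for the other two terms,
$$\mathbb EG\ge\mathbb E\big[(1-qH)\gamma(U+H+1)\big]+\bar Nm_{a+1}-\frac C{aa_0}.$$
Given $H$, the laws of $U+H$ and $U$ differ by at most $B^{-3}$ in total variation. Since $0\le\gamma\le CB$, the first term equals $(1-\bar N)\mathbb E\gamma(U+1)+O(B^{-2})$. Applying (4) and (6), and minimizing over frames, yields
$$m_a\ge m_{a+1}-\frac C{aa_0}.$$
Summing over $a$ gives $m_{a_0+1}\ge1-C(\log B)/a_0$.

The constant path is a frame of level $a_0+1$. A martingale that attempts one up-step and then runs the procedure shows, by (3), that
$$v\ge\frac{a_0}{a_0+1}\,s_{a_0+1}\,m_{a_0+1}\ge1-\delta,$$
provided $C_0$ and then $B$ are large enough.

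Finally, $n'\le B^{6B}$, so the choice $B=\lfloor\log n/(6\log\log n)\rfloor$ gives $n'<n$. Divide the optimal process and its matching martingale by $B^+$. Extend both constantly to time $n-1$, and finish with the mean-preserving step to $\{0,1\}$. Their $r$-dimensional marginals still agree. Since $B/B^+\ge1-\delta$ and $a_0/B^+\le C(\log\log n)^2/\log n$, the theorem follows. ∎

**Proof of Corollary 7.** Apply Theorem 6 with order $r+1$ and $\delta=1/2$. Take independent processes $Z^1,Z^2,\dots$ with starting values $\varepsilon_j\le2^{-j}$. Concatenate their increments, multiplying those of $Z^j$ by $2^{-N_j}$, where $N_j$ is the number of earlier copies that ended at $1$. The result lies in $[-1,2]$.

The same construction with the matching martingales produces a martingale. Any $r$ values are a function of at most $r+1$ coordinates of each copy, the endpoint included. Hence the $r$-dimensional marginals agree.

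Copy $j$ ends at $1$ with probability $\varepsilon_j$, so $N_j$ is a.s. eventually equal to some finite $N$. By independence, infinitely many copies reach $1/2$. The process therefore makes infinitely many oscillations of size at least $2^{-N}/4$. ∎

### B.3. Weak martingales with increments $\pm1$

In this section a path is a sequence $(X_0,\dots,X_w)$ with $X_0$ even and steps $\xi_i=X_{i+1}-X_i\in\{-1,1\}$. Write $S_i=X_i-X_0$. A finite measure $\mu$ on paths is *balanced* if
$$\int\xi_k\mathbf 1_{\{X_i=y\}}\,d\mu=0\qquad\text{for all }0\le i\le k<w\text{ and all }y.$$
For a probability measure, this is the weak martingale property.

For large $\ell$, put
$$K=\frac{\log\ell}{100},\qquad\sigma=\ell^{0.9},\qquad w=2\lceil\ell^{1.1}\rceil,\qquad\Lambda=\frac\ell{wK^2},\qquad I_j=[-j\sigma,\ell+j\sigma].$$
Fix a $C^2$ function $\rho\ge0$ supported in $[-\sigma,\sigma]$, with $\sum_{x\text{ even}}\rho(x)=1$ and $|\rho^{(j)}|\le C\sigma^{-1-j}$ for $j\le2$.

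**Lemma 13.** *For large $\ell$ there is a balanced positive measure $\mu$, carried by paths starting in $I_5$, such that for all even $x$,*
$$\mu(X_0=x)\le C\Lambda,\qquad\mu\Big(X_0=x,\ \max_iX_i\ge\ell-2\sigma\Big)\ge\rho(x)/2.$$

**Proof.** Set $\xi_{-1}=1$ and $X_{-1}=X_0$. For a signed measure $\mu$, define
$$\phi^\mu_{ik}(y)=\int\xi_i\xi_k\mathbf 1_{\{X_i=y\}}\,d\mu,\qquad-1\le i<k<w.$$
Throughout, $y$ has the parity of $X_i$. We have
$$\mathbf 1_{\{X_{i+1}=y\}}=\tfrac{1+\xi_i}2\mathbf 1_{\{X_i=y-1\}}+\tfrac{1-\xi_i}2\mathbf 1_{\{X_i=y+1\}}.$$
Induction on $i$ therefore shows that $\mu$ is balanced whenever $\phi^\mu\equiv0$.

We start from a measure on spikes and cancel its $\phi$ in three rounds. A quantity is *negligible* if it is $O(\ell^{-p})$ for every $p$.

*Step 1: spikes.* Let $\theta$ be uniform on $[\log\ell+K,\log\ell+2K]$. Independently, let $U$ have the symmetric triangular density $\alpha$ on $[w/4,3w/4]$. Thus $\alpha\le4/w$, and $\alpha$ is $16/w^2$-Lipschitz. Define
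$$f(t)=\frac\ell K\min\big\{K,\ (\theta-\log|t-U|)_+\big\}.$$
Wherever $f'\ne0$, we have $f'(t)=-\ell/(K(t-U))$ and $\ell\le|t-U|\le R:=\ell^{1.02}$. It follows that
$$f(0)=0,\qquad|f'|\le1,\qquad\mathbb Ef'(t)^2\le8\Lambda,\qquad\mathbb E|f'(t)|\le8\ell/w.$$
Also $f=\ell$ on $[U-\ell,U+\ell]$.

Under the probability measure $\mu_1$, the start $X_0$ has law $\rho$ and is independent of everything else. Given $(\theta,U)$, the steps are independent with means $f(i+1)-f(i)$.

Given $(\theta,U)$, the variable $S_i-f(i)$ is centered with variance at most $w$. By Taylor's formula, for $t\in[i,i+1]$,
$$\mathbb E[\rho(y-S_i)\mid\theta,U]=\rho(y-f(t))+O(w\sigma^{-3}).$$
Hence, for $0\le i<k$,
$$\phi^{\mu_1}_{ik}(y)=\int_i^{i+1}\!\!\int_k^{k+1}\mathbb E\big[f'(t)f'(t')\rho(y-f(t))\big]\,dt'\,dt+O(\Lambda w\sigma^{-3}).\tag{7}$$
For the remaining entries, $|\phi^{\mu_1}_{-1,k}|\le C\ell/(w\sigma)=C\Lambda K^2/\sigma$.

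Put $h=t'-t>0$. Change variables from $(U,\theta)$ to $v=t-U$ and the height $a=\ell b/K$, where $b=\theta-\log|v|$. The expectation in (7) becomes
$$\frac\ell{K^2}\int_0^\ell\rho(y-a)H_a(t,t')\,da,\qquad H_a(t,t')=\int_{\mathcal V}\frac{\alpha(t-v)}{v(v+h)}\,dv.$$
Here, with $A_1=\ell e^{K-b}$ and $A_2=\ell e^{2K-b}$,
$$\mathcal V=\Big\{v:\ A_1\le|v|\le A_2,\ \ e^{b-K}<\Big|\frac{v+h}v\Big|<e^b\Big\}.$$

The key point is that the contributions of the intermediate scales cancel. Let
$$J_a(h)=\int_{\mathcal V}\frac{dv}{v(v+h)},$$
and substitute $\zeta=(v+h)/v$. The integrand becomes $d\zeta/(h\zeta)$. The second condition defining $\mathcal V$ is even in $\zeta$, and the first becomes $h/A_2\le|\zeta-1|\le h/A_1$.

For $\zeta>0$, the contributions of $\zeta$ and $-\zeta$ therefore cancel unless $|\zeta-1|\le h/A_j\le\zeta+1$ for some $j$. This condition is equivalent to $|h/A_j-1|\le\zeta\le h/A_j+1$. Thus
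$$|J_a(h)|\le\sum_{j=1}^2\frac1h\log\frac{h+A_j}{|h-A_j|},\qquad\text{so}\qquad\int_0^\infty|J_a(h)|\,dh\le\pi^2.$$

On $\mathcal V$, both $|v|$ and $|v+h|$ lie in $[\ell,R]$. Replacing $\alpha(t-v)$ by $\alpha(t)$ gives
$$w|H_a(t,t')|\le4|J_a(h)|+\frac{64K}w\mathbf 1_{\{h\le2R\}}.$$
The right side has integral at most $40$ over $h>0$, for large $\ell$.

Define $c^a_{ik}=c^a_{ki}=w\int_i^{i+1}\int_k^{k+1}H_a(t,t')\,dt'dt$ for $0\le i<k$. We have shown that
$$\phi^{\mu_1}_{ik}(y)=\Lambda\int_0^\ell c^a_{ik}\,\rho(y-a)\,da+O(\Lambda w\sigma^{-3}),\qquad\sum_{k\ne i}|c^a_{ik}|\le80.\tag{8}$$

*Step 2: cancelling the main term.* For each $a$, build a random matching of $\{0,\dots,w-1\}$ that contains $\{i,k\}$ with probability $|c^a_{ik}|/160$. To do so, go through the pairs in order. By the row bound in (8), both elements of the current pair are still free with probability at least $|c^a_{ik}|/80$. On that event, include the pair with the required conditional probability.

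Given the matching, assign independent fair signs to the unmatched indices and to the smaller element of each pair. For a pair $i<k$, set $\xi_k=-\operatorname{sgn}(c^a_{ik})\,\xi_i$. Let $P^a_x$ be the law of the resulting path from $x$, and put
$$\mu_2=160\Lambda\int_0^\ell\sum_{x\text{ even}}\rho(x-a)P^a_x\,da.$$
Then $\phi^{\mu_2}_{-1,k}=0$. For $i\ge0$,
$$\phi^{\mu_2}_{ik}(y)=160\Lambda\int_0^\ell\mathbb E^a[\xi_i\xi_k\rho(y-a-S_i)]\,da.$$

Condition on the matching. Then $S_i$ is a sum of independent signs with coefficients at most $2$ in absolute value.

- If $i$ and $k$ are matched to each other, the conditional expectation is $-\operatorname{sgn}(c^a_{ik})\rho(y-a)+O(w\sigma^{-3})$.
- Otherwise $\xi_i$ and $\xi_k$ come from two independent signs. Averaging over these gives a mixed second difference of $\rho$, which is $O(\sigma^{-3})$.

The main term in (8) is therefore cancelled. With $e_{ik}=\sup_y|\phi^{\mu_1+\mu_2}_{ik}(y)|$, we obtain for $i\ge0$
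$$e_{ik}\le C\Lambda\sigma^{-3}\Big(w+\int_0^\ell(1+w|c^a_{ik}|)\,da\Big).$$
By (8), $\sum_{i<k}|c^a_{ik}|^2\le Cw$. Including the entries with $i=-1$,
$$\Big(\sum_{i<k}e_{ik}^2\Big)^{1/2}\le C\Lambda\Big(\frac{w^2}{\sigma^3}+\frac{\ell w^{3/2}}{\sigma^3}+\frac{K^2\sqrt w}\sigma\Big)\le C\Lambda\ell^{-1/20}.\tag{9}$$
By Hoeffding's inequality, paths that leave $I_2$ have negligible $(\mu_1+\mu_2)$-mass.

*Step 3: making the error negligible.* Let $\lambda_j$ be the measure of simple random walk started from counting measure on the even points of $I_j$. Then $\lambda_j(X_i=y)\ge1/2$ for $y\in I_{j-1}$.

Functions of the form $\xi_i\xi_kq(X_i)$ have integral zero under $\lambda_j$. They are orthogonal for different pairs $(i,k)$, as one sees by integrating out the last sign that appears only once. So, for $Q=\sum_{i<k}q_{ik}(X_i)\xi_i\xi_k$,
$$\phi^{(1+Q)\lambda_j}_{ik}(y)=q_{ik}(y)\,\lambda_j(X_i=y).\tag{10}$$

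Take
$$q_{ik}(y)=-\frac{\phi^{\mu_1+\mu_2}_{ik}(y)}{\Lambda\,\lambda_3(X_i=y)}\quad\text{for }y\in I_2,$$
and $q_{ik}=0$ elsewhere. Let $\mu_3=\Lambda(1+Q)\lambda_3$, a signed measure. By (10), $\phi^{\mu_1+\mu_2+\mu_3}$ vanishes on $I_2$ and is negligible elsewhere.

Apply (F2) to the sum over $k$, and then to each inner sum over $i$. With (9), this gives $\|Q\|_{L^p}\le C_p\ell^{-1/20}$ for the walk from any starting point. Hence the restriction of $\mu_3$ to $\{|Q|>1\}$ has negligible total variation.

Delete from $\mu_1$ and $\mu_2$ the paths that leave $I_2$. Delete from $\mu_3$ those that leave $I_4$ or have $|Q|>1$. The sum $\mu'$ of what remains is positive and is carried by paths inside $I_4$. Moreover $\phi^{\mu'}$ is uniformly negligible.

*Step 4: exact cancellation.* On $I_4$, set $q'_{ik}(y)=-\phi^{\mu'}_{ik}(y)/(\Lambda\lambda_5(X_i=y))$, and set it to zero elsewhere. The corresponding $Q'$ has $O(w^2)$ uniformly negligible terms, so $|Q'|\le1$ on every path. The measure
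$$\mu=\mu'+\Lambda(1+Q')\lambda_5$$
is positive, and $\phi^\mu\equiv0$ by (10).

Each of its four parts gives mass at most $C\Lambda$ to any starting point. Under $\mu_1$, given $X_0=x$, we have $|S_i-f(i)|\le\sigma$ for all $i$, except with negligible probability. Such paths were not deleted, and they reach $\ell-2\sigma$. ∎

**Proof of Theorem 8.** We first show how to append one block. Fix $\delta\in(0,1/4)$. Suppose that a weak martingale with increments $\pm1$ has been built from $0$ up to a large even time $t$. Let $\sqrt t\le\ell\le t^{0.55}$.

Sum the translates of the measure in Lemma 13 by all even $z$ with $|z|\le2\delta\ell$, and divide by $\ell$. The result $\bar\mu$ is balanced. Its initial marginal is at most $C\Lambda$ and vanishes for $|x|>(1+3\delta)\ell$.

Call a block *successful* if it reaches $(1-3\delta)\ell$. For even $|x|\le\delta\ell$, the successful paths from $x$ have $\bar\mu$-mass at least $1/(2\ell)$.

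By (F4), the initial marginal of $\eta\bar\mu$ is at most $p_t$, where
$$\eta=\frac c{\Lambda\sqrt t}\exp\Big(-\frac{(1+3\delta)^2\ell^2}{2t}\Big).$$
Add simple random walks to $\eta\bar\mu$ until the initial marginal equals $p_t$. Draw the next $w$ steps from this balanced probability measure given the starting point $Z_t$, conditionally independently of the earlier past.

The extended process is a weak martingale. Each new increment is centered given any $Z_i$ that precedes it in the block, by balance. It is also centered given $Z_0,\dots,Z_t$, by conditional independence. In particular, the values at the starts of the blocks form a martingale.

On $\{|Z_t|\le\delta\ell\}$, the conditional probability of success given the past is at least
$$\pi=c\,w\,\frac{\log^2\ell}{\ell^2}\exp\Big(-\frac{(1+3\delta)^2\ell^2}{2t}\Big).\tag{11}$$

*(i)* Fix $0<\kappa<2$, and take $\delta$ so small that $(1+3\delta)^2\kappa^2<4(1-\delta)$. Let $\ell=\kappa\sqrt{n\log\log n}$. Run a simple random walk to the first even time after $(1-\delta)n$. Append as many blocks as fit before $n$, and finish with a simple random walk.

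There are about $\delta n/w$ blocks, so (11) gives $\sum\pi\to\infty$. By the martingale maximal inequality, some block starts outside $[-\delta\ell,\delta\ell]$ with probability at most $n/(\delta\ell)^2=o(1)$. The probability that all blocks start inside and none succeeds is at most $e^{-\sum\pi}=o(1)$. Letting $\kappa\to2$ and $\delta\to0$ slowly proves (i).

*(ii)* For the upper bound, fix $\delta>0$. Apply Corollary 5 to the maximum up to $n_j=\lceil(1+\delta)^j\rceil$, with $t^2=2(3+\delta)n_j\log\log n_j$. The resulting probabilities are $O(j^2j^{-3-\delta})$, hence summable. Apply the Borel–Cantelli lemma and let $\delta\to0$.

For the lower bound, fix $\kappa>0$ and $\delta$ with $(1+3\delta)^2\kappa^2<6$. Append blocks forever, at times $t_1<t_2<\cdots$, with $\ell_b=\kappa\sqrt{t_b\log\log t_b}$. Then $t_{b+1}/t_b\to1$, and (11) gives
$$\sum_b\pi_b\ge c\sum_b\frac{t_{b+1}-t_b}{t_b\log t_b}=\infty.$$
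Also $P(|Z_{t_b}|>\delta\ell_b)\to0$. By Markov's inequality, the partial sums of $\sum_b\pi_b\mathbf 1_{\{|Z_{t_b}|\le\delta\ell_b\}}$ exceed half those of $\sum_b\pi_b$ with probability tending to one. This series therefore diverges a.s. By (F3), infinitely many blocks succeed.

Now take such pairs $(\kappa_j,\delta_j)\to(\sqrt6,0)$. For each $j$ in turn, run a simple random walk until the time is large enough for the $j$-th pair. Then append enough blocks with these parameters that one succeeds with probability at least $1-2^{-j}$. Almost surely, all but finitely many stages contain a success. The upper limit is therefore at least $\sqrt6$. ∎

### B.4. Remaining statements

**Proof of Proposition 9.** Fix $\kappa,\delta\in(0,1)$ with $(1+\delta)^2\kappa^2<1-\delta$. Let $\ell=\lfloor\kappa\sqrt{n\log n}\rfloor$, and cut the last $N\ell$ steps into $N=\lfloor\delta n/\ell\rfloor$ blocks of length $\ell$.

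Draw $J$ uniformly from $\{1,\dots,N\}$ at the outset. The path is *forced* to step up throughout block $J$ if $J\le(1-\delta)N$ and it starts that block in $[-\delta\ell,\delta\ell]$.

An unforced path at position $x$ and time $k$ steps up with a probability depending only on $(k,x)$. We choose it so that exactly half of the total mass at $(k,x)$ steps up. Inductively, that total mass is $p_k(x)$. The choice is possible provided the forced mass is at most $p_k(x)/2$, which we now check.

Before block $j$, all paths with $J\ge j$ follow the same rule. For $j\le(1-\delta)N$, the law at the starting time $t$ of block $j$, given $J=j$, is therefore at most $p_t/\delta$. So the forced mass at any $(k,x)$ is at most $C/(\delta N\sqrt n)=n^{-1+o(1)}$. It lives on $|x|\le(1+\delta)\ell$, where (F4) gives $p_k(x)\ge n^{-1+c}$. The construction is thus valid for large $n$.

The same domination and Chebyshev's inequality show that the path is forced with probability at least $1-\delta-o(1)$. A forced path reaches $(1-\delta)\ell$. Let $\kappa\to1$ and $\delta\to0$ slowly. ∎

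**Proof of Corollary 10.** Theorem 4 gives the upper bounds on $D$. Integrating the tail bound in Corollary 5 gives $V(n)\le\sqrt{2n\log(2D)}+C\sqrt n$.

Let $t$ be the level reached in Theorem 8(i) or Proposition 9. Stop on first reaching $t$, or at $n$ otherwise. Then
$$\mathbb EZ_\tau\ge(1-o(1))t-\mathbb E|Z_n|=(1-o(1))t.\tag{12}$$
Applying (1) to $g(z)=e^{tz/n}$, and using (F4), gives $D\ge(1-o(1))e^{t^2/(2n)}$. This completes the first two rows.

In the third row, the lower bound on $D$ is Theorem 6 with $g(z)=|z|$. In the last two rows, Corollary 5 gives $V(n)=O(\sqrt n)$, and the simple random walk attains this order. The entry $D=1$ is Doob's inequality. ∎

**Proof of Proposition 11.** Take $A^{(l)}=1$ and $b^{(l)}=Z_l-Z_{l-1}$.

For (i), use Theorem 8(i) and the input $\nu^{(0)}=n$. Then $\nu^{(l)}=n+Z_l\ge0$. Each bias is a sign that is centered given any single earlier output, so it is fair and independent of that output. Orthogonality of the increments gives pairwise independence, and (12) gives the stopping rule.

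For (ii), use Theorem 6 with order $r+1$ and the input $Z_0$, so that $\nu^{(l)}=Z_l$. The displayed identity involves at most $r+1$ layers and holds for the matching martingale. The rule declares $Y=1$ with probability at least $1-\delta$, while $P(Y=1)=Z_0=o(1)$. ∎
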